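\documentclass[12pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{On the Budget Needed for Efficient Social Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Social learning is efficient if the expected number of mistakes is finite. Brandl, Huang and Jain proved that, for tail-regular signals with exponent $\alpha\ge1$, a planner who designs disclosure and transfers must make infinitely many large offers to attain efficiency. We determine how many. A budget of order $(\log T)^{\alpha+1}(\log\log T)^\gamma$ for the first $T$ agents suffices if and only if $\gamma>\alpha$. The lower bound holds almost surely, even if payments depend on the state or on future actions. More generally, we characterize the sufficient budget growth rates for every atomless distribution of private beliefs, without regularity or symmetry. For tail-regular signals we also find the tradeoff between a finite budget and discounted mistakes.
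\end{abstract}

\maketitle

\section{Introduction}

How much intervention does a society need in order to learn quickly? People who imitate their predecessors reveal little of what they know. A planner can counter this by paying for dissent, but every offer ties up resources, and an agent who is pushed to dissent may be pushed into a mistake.

We study this question in the model of Brandl, Huang and Jain \cite{BHJ}, henceforth BHJ. Privately informed agents guess a binary state in turn. A planner controls what each agent hears about earlier guesses and may offer her a transfer. Learning is \emph{efficient} if the expected number of wrong guesses is finite. BHJ consider symmetric private beliefs whose distribution function is of order $q^\alpha$ near zero. Their main theorem says that, for $\alpha\ge1$, efficiency requires infinitely many offers close to the full stake of the decision. They also give an efficient scheme that makes such an offer to almost everyone. The required budget for the first $T$ agents is thus unbounded and at most linear in $T$.

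Our first result (Theorem~\ref{thm:regular}) closes this gap. If $N_T$ counts the large offers to the first $T$ agents, then efficiency forces
\[
\sum_{k\ge1}\Big(\frac{k}{1+N_{2^k}}\Big)^{1/\alpha}<\infty\qquad\text{almost surely.}
\]
Conversely, any allowance of offers that passes this test is enough, even under full disclosure. The planner must therefore approach slightly more than $(\log T)^{\alpha+1}$ agents, and he can leave all others alone. The lower bound covers payments that depend on the history, on future actions and on the state, an extension that BHJ mention but do not pursue.

Our second result (Theorem~\ref{thm:general}) removes regularity and symmetry. It gives a necessary and sufficient condition on the signal distribution and the budget path jointly. For Gaussian signals with means $\pm1$ and variance $\sigma^2$, the critical budget is about $\exp(\frac{\sigma^2}{8}(\log\log T)^2)$.

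Both results come from pricing information in mistakes. By date $T$ the planner needs about $\log T$ units of log-likelihood. If he obtains them from few agents, each must be willing to dissent on modest evidence, and so each unit costs many mistakes. A larger budget spreads the task over more agents and lowers the price. Efficiency is possible exactly when the prices of successive units can be made summable.

The method gives two further results. If a state-contingent offer is charged to the budget only in the state where it applies, the critical exponent falls from $\alpha+1$ to $\alpha$ (Theorem~\ref{thm:prize}). With a finite budget $B$ and discount factor $\delta$, we find the order of the least discounted number of mistakes for all $B$, and its leading constant in the intermediate range of budgets (Theorem~\ref{thm:discount}).

\subsection*{Related Literature}
The model descends from \cite{Banerjee,BHW,SS}. Rosenberg and Vieille \cite{RV} introduced the efficiency criterion and characterized it without intervention; see also \cite{HMT}. Arieli et al.\ \cite{ABMPT} showed that the slowly vanishing cutoffs of mildly condescending agents give efficient learning. The closest work is BHJ. From them we take the model, the comparison of mistakes with social beliefs, the observation that moderate transfers move cutoffs by a bounded factor, and the analysis of contrarian subsidies through the Hellinger affinity. What we add is the pathwise pricing argument and the sparse schedules that match it.

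With binary signals, Peres et al.\ \cite{PRSS} show that logarithmically many agents who follow their own signals give an error rate of order $1/t$, which is optimal in their model. Such agents also appear in \cite{Sgroi}. That rate is not summable, and our results measure the further intervention that summability requires. Blum et al.\ \cite{BDRT} use subsidies to end wrong cascades, and Wu, Poojary and Berry \cite{WPB} spend a budget on signal quality. Smith, S\o rensen and Tian \cite{SST} decentralize the discounted optimum with transfers that depend on the successor's action, without a budget constraint.

Our constructions use two other familiar ideas. Pooling histories to make experimentation incentive compatible goes back to \cite{KMP,CH}. Choosing each experiment to verify the current estimate is due to Chernoff \cite{Chernoff}.

\section{Model}

\subsection{Setup}
The state $\theta\in\{h,\ell\}$ has a uniform prior. Agent $t=1,2,\dots$ chooses $a_t\in\{h,\ell\}$ and earns one if $a_t=\theta$ and zero otherwise. Her private belief $q_t$ is the probability of $h$ given her signal. Given $\theta=s$, private beliefs are i.i.d.\ with distribution function $F_s$. As in BHJ, these distributions have no atoms. With $F=(F_h+F_\ell)/2$, Bayes' rule gives
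\[
dF_h=2q\,dF,\qquad dF_\ell=2(1-q)\,dF.
\]
In particular, $F_h$ and $F_\ell$ have the same null sets. We write $\PP_s$ and $\EE_s$ for conditioning on $\theta=s$, and $f\asymp g$ if $f/g$ is bounded above and away from zero.

\subsubsection*{Tails}
Let $G_h(r)=F(r)$ and $G_\ell(r)=1-F(1-r)$. Thus $G_s(r)$ is the probability that the private belief in $s$ is below $r$. Since $F$ is atomless with mean $1/2$, we have $G_s(1/2)>0$. Define
\[
Q_s(x)=\min\{r\in[0,1]:G_s(r)\ge x\},\qquad
D_s(x)=\min_{x\le r\le 1/2}\frac{r}{G_s(r)},
\]
for $x\in[0,1]$ and $x\in(0,1/2]$ respectively, with $r/0=\infty$. For larger $x$, set $Q_s(x)=1$ and $D_s(x)=D_s(1/2)$. Both functions are nondecreasing, and $G_s(Q_s(x))=x$ on $[0,1]$.

The tail $G_s$ is \emph{thin} if $G_s(r)=O(r)$, or equivalently $\inf D_s>0$. Signals are \emph{tail-regular} with exponent $\alpha$ if $G_h=G_\ell$ and $G_s(r)\asymp r^\alpha$ on $(0,1]$. In that case $Q_s(x)\asymp\min\{x,1\}^{1/\alpha}$, and the tails are thin when $\alpha\ge1$.

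\subsubsection*{Efficiency Criterion}
Learning is \emph{efficient} if $\sum_t\PP[a_t\ne\theta]<\infty$.

\subsection{Planner's Intervention}
The planner commits to a publicly known intervention. He learns about private signals only through actions.

\subsubsection*{Information Disclosure}
His information $\mathscr H_t$ consists of past actions, messages and randomizations, and his belief is $\pi_t=\PP[\theta=h\mid\mathscr H_t]$. He sends agent $t$ a message $m_t$, drawn as a randomized function of $\mathscr H_t$. She observes $(t,m_t,q_t)$, and her social belief is $\nu_t=\PP[\theta=h\mid m_t]$. Both $\pi_t$ and $\nu_t$ lie in $(0,1)$ almost surely.\footnote{BHJ let the law of $\nu_t$ depend on the history only through $\pi_t$. They note that, for their transfers, this does not restrict expected mistakes, budgets or expenditure.}

\subsubsection*{Transfers}
The message includes a contract. The payment may depend on the agent's action, the history, the state and later actions. Let $\tau_t^s\in\mathbb R$ be the expected extra payment from choosing $h$ rather than $\ell$, given $m_t$ and $\theta=s$. It does not depend on $q_t$, which is independent of the past given the state and affects the future only through $a_t$. The \emph{size} of the offer is $\|\tau_t\|=\max_s|\tau_t^s|$. With nonnegative payments, it is at most the largest payment promised.

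Transfers are \emph{simple} if $\tau_t^h=\tau_t^\ell=\tau_t(\nu_t)\in(-1,1)$ and the amount $|\tau_t(\nu_t)|$ is paid when the subsidized action is taken. This is the class studied by BHJ. Their \emph{expenditure} is the expected total payment.

For $\eta\in(0,1)$, define the budget and the number of large offers up to date $T$ by
\[
B_T=\sum_{t\le T}\EE\|\tau_t\|,\qquad
N_T^\eta=\#\{t\le T:\|\tau_t\|>1-\eta\}.
\]
Note that $\EE N_T^\eta\le B_T/(1-\eta)$. A \emph{budget path} is a nondecreasing sequence $b$ with $1\le b_T\le T$. It is \emph{sufficient} if some intervention gives efficient learning with $B_T=O(b_T)$.

\subsection{Agents' Decisions Under Intervention}\label{sec:decisions}
Agent $t$ strictly prefers $h$ if and only if
\begin{equation}\label{eq:choice}
q_t\nu_t(1+\tau_t^h)>(1-q_t)(1-\nu_t)(1-\tau_t^\ell).
\end{equation}
She may break ties in any way. For $r\le1/2$, she \emph{follows the rule $(s,r)$} if she chooses $s$ unless her private belief in $s$ is below $r$. In the latter case she \emph{dissents}.

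Suppose her social belief puts probability $u\le1/2$ on the state other than $s$. Without transfers she follows $(s,u)$. Take $r\in[u,1/2]$ and let $\omega=\frac{r(1-u)}{u(1-r)}\ge1$. By \eqref{eq:choice}, each of the following offers makes her follow $(s,r)$:
\begin{itemize}
\item a \emph{subsidy} of $(\omega-1)/(\omega+1)<1$ for dissenting;
\item a \emph{prize} of $\omega-1$ for dissenting correctly.
\end{itemize}
The prize satisfies $u(\omega-1)\le2r$.

\section{A Benchmark}

For tail-regular signals with $\alpha\ge1$ and simple transfers, Theorem~1 of BHJ states that efficient learning implies $\limsup_t|\tau_t(\nu_t)|=1$ almost surely. In our notation, $N_T^\eta\to\infty$ for every $\eta$. Their Theorem~2 states that full disclosure and simple transfers can give efficient learning with arbitrarily small expenditure. Hence bounded budget paths are insufficient, while $b_T=T$ is sufficient.

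A rough calculation, which the proofs do not use, suggests where the boundary lies. In state $s$, an agent who follows $(s,r)$ supplies about $r^\alpha$ units of log-likelihood and errs with probability about $r^{\alpha+1}$. To obtain $\log T$ units from $n$ such agents with boundedly many mistakes, we need $nr^\alpha\gtrsim\log T$ and $nr^{\alpha+1}\lesssim1$. Together these give $n\gtrsim(\log T)^{\alpha+1}$. Efficiency asks for a little more, because the mistakes must be summable over all horizons.

\section{Results}

\begin{theorem}\label{thm:regular}
Suppose signals are tail-regular with $\alpha\ge1$.
\begin{enumerate}[(i)]
\item Under any intervention, either learning is inefficient or, almost surely, for every $\eta\in(0,1)$,
\[
\sum_{k\ge1}\Big(\frac{k}{1+N^\eta_{2^k}}\Big)^{1/\alpha}<\infty,
\qquad\text{and hence}\qquad
\frac{N_T^\eta}{(\log T)^{\alpha+1}}\to\infty .
\]
\item Let $b$ be a budget path with $\sum_k(k/b_{2^k})^{1/\alpha}<\infty$. Then full disclosure and simple transfers achieve efficient learning with arbitrarily small expenditure. Offers are made only on a deterministic set of dates that contains at most $b_T$ of the first $T$ dates, for every $T$.
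\end{enumerate}
\end{theorem}

Part (i) contains the main theorem of BHJ, and part (ii) shows that its series condition is exact. For general signals, disclosure enters the condition as well.

\begin{theorem}\label{thm:general}
For any atomless distribution of private beliefs, a budget path $b$ is sufficient if and only if, for some $\eps>0$ and both $s\in\{h,\ell\}$,
\begin{equation}\label{eq:test}
\sum_{k\ge1}\min\Big\{D_s(2^{-k}),\;Q_s\Big(\frac{\eps k}{b_{2^k}}\Big)\Big\}<\infty .
\end{equation}
In that case, simple transfers with arbitrarily small expenditure suffice. If both tails are thin, they can be combined with full disclosure.
\end{theorem}

The two entries in \eqref{eq:test} are the prices of the $k$th unit of information when it is obtained through disclosure and through subsidies. At each scale the planner uses the cheaper instrument.

\begin{corollary}\label{cor}
\leavevmode
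\begin{enumerate}[(i)]
\item For tail-regular signals with $\alpha\ge1$, a path of order $(\log T)^{\alpha+1}(\log\log T)^\gamma$ is sufficient if and only if $\gamma>\alpha$.
\item For signals distributed as $\mathcal N(\pm1,\sigma^2)$, a path of order $\exp(\gamma(\log\log T)^2)$ is sufficient if $\gamma>\sigma^2/8$ and insufficient if $0<\gamma<\sigma^2/8$.
\item If at least one tail is thin, efficient learning implies $B_T/(\log T)^2\to\infty$.
\end{enumerate}
\end{corollary}

BHJ conjecture that their impossibility result extends to irregular thin tails. Part (iii) gives this with a rate, and Lemma~\ref{lem:necessity} in the Appendix gives the almost sure version.

\subsection*{State-Contingent Offers}
A prize for correct dissent is large, but it applies only in an unlikely state. One may therefore prefer the more lenient budget
\[
\widetilde B_T=\sum_{t\le T}\EE|\tau_t^\theta|\le B_T,
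\]
which equals $B_T$ for simple transfers. It must still diverge, but one power of $\log T$ is saved.

\begin{theorem}\label{thm:prize}
Suppose signals are tail-regular with $\alpha\ge1$, and let $b$ be a budget path. Some intervention gives efficient learning with $\widetilde B_T=O(b_T)$ if and only if
\[
\sum_{k\ge1}\Big(\frac{k}{b_{2^k}}\Big)^{1/(\alpha-1)}<\infty\quad\text{when }\alpha>1,
\qquad
\log T=O(b_T)\quad\text{when }\alpha=1 .
\]
\end{theorem}

\subsection*{Budget vs Mistakes}
To value a finite budget, we use the discounted criterion that BHJ propose for further study. Let $V(\delta,B)$ be the infimum of $\sum_t\delta^t\PP[a_t\ne\theta]$ over all disclosure policies and simple transfers with $\sup_TB_T\le B$. Put $L=\log\frac1{1-\delta}$, and define $R\colon[0,1]\to[0,1]$ by $R(F_\ell(r))=F_h(r)$.

\begin{theorem}\label{thm:discount}
Suppose signals are tail-regular with $\alpha\ge1$.
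\begin{enumerate}[(i)]
\item Uniformly over $\delta\in[1/2,1)$ and $B\ge0$,
\[
V(\delta,B)\asymp1+L\min\{1,(L/B)^{1/\alpha}\}.
\]
\item If $\delta\to1$, $B/L\to\infty$ and $B/L^{\alpha+1}\to0$, then $V(\delta,B)\sim B\,R(L/B)$.
\end{enumerate}
\end{theorem}

Thus a budget of order $L$ does not change the order of the loss attainable by disclosure alone, while a budget of order $L^{\alpha+1}$ makes the loss bounded. For uniform private beliefs, part (ii) reads $V(\delta,B)\sim L^2/(4B)$.

\section{Analysis}

This section states the lemmas behind the results and outlines how they combine. Complete proofs are in the Appendix.

\subsection{Agent's Mistake Probability}
We state the lower-bound lemmas for state $h$. Their counterparts for $\ell$ follow by relabeling, which requires no symmetry. Let
\[
x_t=\PP_\ell[a_t=\ell\mid m_t],\qquad y_t=\PP_h[a_t=\ell\mid m_t],\qquad w_t=\frac{x_t+y_t}{2}.
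\]
In state $h$, $y_t$ is the agent's mistake probability, and $w_t$ will measure the information she supplies.

\begin{lemma}\label{lem:agent}
There is $\kappa_0>0$, depending only on $F$, such that under any intervention:
\begin{enumerate}[(a)]
\item $\PP[a_t\ne\theta]\ge\kappa_0\EE\min\{\nu_t,1-\nu_t\}\ge\kappa_0\EE\min\{\pi_t,1-\pi_t\}$. Moreover, $\EE_h[1-\nu_t]\le2\EE\min\{\nu_t,1-\nu_t\}$, and likewise for $\pi_t$.
\item $y_t\ge w_tQ_h(w_t/2)$.
\item If $\|\tau_t\|\le1-\eta$, then $w_t\le F(2(1-\nu_t)/\eta)$.
\end{enumerate}
\end{lemma}

\subsection{Planner's Belief Dynamics}
The planner's log-likelihood ratio $\Lambda_t=\log\frac{\pi_t}{1-\pi_t}$ changes by $\log\frac{1-y_t}{1-x_t}$ if $a_t=h$ and by $\log\frac{y_t}{x_t}$ if $a_t=\ell$. Efficiency requires him to accumulate information at a logarithmic rate on almost every path.

\begin{lemma}\label{lem:info}
If learning is efficient, then $\PP_h$-almost surely $\sum_ty_t<\infty$, $\sum_t(1-\nu_t)<\infty$, and $\sum_{t\le2^k}w_t\ge k/8$ for all large $k$.
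\end{lemma}

In the next lemma, $p_t$ is the price of information at date $t$. The lemma says that if little information is available below the price $z_k$ by date $2^k$, then the $z_k$ are summable.

\begin{lemma}\label{lem:price}
Suppose learning is efficient. Let $p_t\ge0$ be random variables with $\sum_tp_tw_t<\infty$ $\PP_h$-almost surely. Given $z_k\in[0,\infty)$, put $X_k=\sum_{t\le2^k}w_t\one(p_t<z_k)$.
\begin{enumerate}[(a)]
\item If the $z_k$ are random and $X_k\le k/16$ for all $k$, then $\sum_kz_k<\infty$ $\PP_h$-almost surely.
\item If the $z_k$ are deterministic and $\EE_hX_k\le k/32$ for all $k$, then $\sum_kz_k<\infty$.
\end{enumerate}
\end{lemma}

For the constructions we track $Z_t=2\sqrt{\pi_t(1-\pi_t)}$. The planner's conditional mistake probability is at most $Z_t/2$. Part (a) of the next lemma extends Lemma~5 of BHJ to general signals.

\begin{lemma}\label{lem:rule}
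The process $Z_t$ is a supermartingale. There is $\kappa\in(0,1)$, depending only on $F$, such that whenever agent $t$ follows a rule $(s,r)$:
\begin{enumerate}[(a)]
\item $\EE[Z_{t+1}\mid\mathscr H_t,m_t]\le(1-\kappa G_s(r))Z_t$.
\item In state $s$ she dissents with probability at most $2rG_s(r)$. If her social belief in the other state is at most $r$, she dissents with probability at most $4rG_s(r)$ given $m_t$.
\end{enumerate}
\end{lemma}

\subsection{Staged Policies}
Fix $\lambda\ge1$ with $e^{-\kappa\lambda}\le1/4$. \emph{Stage $k$} consists of the dates $2^k\le t<2^{k+1}$. A \emph{staged policy} specifies a first stage $k_0$ and, for each $k\ge k_0$ and each $s$, an instrument and a level $r_k^s$ with
\begin{equation}\label{eq:feasible}
2^{-k}\le r_k^s\le\tfrac12,\qquad n_k^s:=\lceil\lambda/G_s(r_k^s)\rceil\le2^{k-1}.
\end{equation}
Agents before stage $k_0$ receive neither information nor offers. Let $\hat\theta_k$ be the state favored by $\pi_{2^k}$, with ties broken by a fair coin. In stage $k$, two fixed disjoint sets of $n_k^h$ and $n_k^\ell$ agents are the \emph{$h$-testers} and the \emph{$\ell$-testers}. Everyone else is told $\hat\theta_k$ and offered nothing. The $s$-testers are treated according to the instrument.
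\begin{itemize}
\item \emph{Subsidy or prize.} They are told $\hat\theta_k$. If $\hat\theta_k=s$, they receive the offer that induces $(s,r_k^s)$. Otherwise they receive none.
\item \emph{Pooling.} They receive no offer. They are told ``$s$'' whenever $\hat\theta_k=s$, and also with some probability when $\hat\theta_k\ne s$. In the remaining case they are told $\hat\theta_k$. The probability is chosen so that the message ``$s$'' is wrong with conditional probability $r_k^s$.
\end{itemize}
Under every instrument, the $s$-testers follow $(s,r_k^s)$ when $\hat\theta_k=s$.

\begin{lemma}\label{lem:stage}
There is $k_*$, depending only on $F$, such that every staged policy with $k_0\ge k_*$ is well defined and has $\PP[\hat\theta_k\ne\theta]\le4^{-k}/2$ for all $k\ge k_0$. The expected number of mistakes in stage $k$ is at most $2^{-k}+2\lambda(c_k^h+c_k^\ell)$, where $c_k^s=r_k^s/G_s(r_k^s)$ under pooling and $c_k^s=r_k^s$ otherwise.
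\end{lemma}

\subsection{Proof Sketch of Theorems~\ref{thm:regular} and~\ref{thm:general}}
By date $2^k$ the planner needs order $k$ units of information. Without large offers, Lemma~\ref{lem:agent}(c) puts their price at about $D_s(4^{-k})$ or more. If instead $b_{2^k}$ agents with large offers supply a fixed share of them, most of that share comes from agents with $w_t\gtrsim k/b_{2^k}$. By Lemma~\ref{lem:agent}(b), their price is at least $Q_s(\eps k/b_{2^k})$. Lemma~\ref{lem:price} turns these bounds into \eqref{eq:test}. For the converse, we dominate the terms of \eqref{eq:test} by a decreasing summable sequence and run a staged policy at those prices. Monotonicity keeps the cumulative number of offers within the budget.

\section{Conclusions}

The budget that efficient learning requires can grow very slowly. For tail-regular and Gaussian signals it grows more slowly than any power of the population, and full disclosure attains every sufficient rate. In general, the sufficient rates are those that pass \eqref{eq:test}.

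Several questions remain. We have assumed two states and atomless beliefs, and we have not allowed agents to report their signals. Theorem~\ref{thm:general} identifies budgets up to a constant factor. Theorem~\ref{thm:discount} gives the order of the loss for all budgets, but its constant only when $L\ll B\ll L^{\alpha+1}$.

\appendix
\section*{Appendix: Omitted Proofs from the Main Text}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

The positive constants $c$ and $C$ depend only on $F$, and $C_\eta$ may also depend on $\eta$. Their values can differ between occurrences.

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:agent}}]
Fix the message, and let $\varphi(q)$ be the probability that the agent chooses $\ell$ at private belief $q$. Then
\[
y_t=\int2q\varphi\,dF,\qquad x_t=\int2(1-q)\varphi\,dF,\qquad w_t=\int\varphi\,dF.
\]

(a) Her conditional mistake probability is $\nu_ty_t+(1-\nu_t)(1-x_t)$, and
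\[
y_t+1-x_t\ge\kappa_0:=2\int\min\{q,1-q\}\,dF>0 .
\]
This gives the first inequality. The second is Jensen's inequality, since $\nu_t=\EE[\pi_t\mid m_t]$. The last claim follows from $\EE_h[1-\nu_t]=2\EE[\nu_t(1-\nu_t)]$ and the same identity for $\pi_t$.

(b) Let $r=Q_h(w_t/2)$, so that $F(r)=w_t/2$. Then $y_t\ge2r\int_{q>r}\varphi\,dF\ge rw_t$.

(c) By \eqref{eq:choice}, she chooses $h$ whenever $q_t$ exceeds
\[
\frac{(1-\nu_t)(1-\tau_t^\ell)}{\nu_t(1+\tau_t^h)+(1-\nu_t)(1-\tau_t^\ell)} .
\]
The numerator is at most $2(1-\nu_t)$ and the denominator is at least $\eta$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:info}}]
By efficiency and Lemma~\ref{lem:agent}(a), the number of mistakes and the sums $\sum y_t$, $\sum(1-\nu_t)$ and $\sum(1-\pi_t)$ have finite $\PP_h$-expectation. Fix a path on which all four are finite.

The function $w\mapsto wQ_h(w/2)$ is nondecreasing, and positive for $w>0$. So $y_t\to0$ and Lemma~\ref{lem:agent}(b) give $w_t\to0$. For all large $t$ we thus have $a_t=h$ and $x_t\le2w_t\le1/2$, whence
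\[
\Lambda_{t+1}-\Lambda_t\le-\log(1-x_t)\le4w_t.
\]
Let $I_T=\sum_{t\le T}w_t$. There is a finite $A$, depending on the path, with $\Lambda_t\le A+4I_T$ whenever $t\le T$. Therefore
\[
\frac{T}{1+e^{A+4I_T}}\le\sum_{t\ge1}(1-\pi_t)<\infty ,
\]
and $I_T\ge\frac14\log T-O(1)$. The claim follows because $\frac14\log2>\frac18$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:price}}]
Suppose $\mu$ is a probability measure on paths under which the $z_k$ are constant, and that for some $k_1$,
\begin{equation}\label{eq:mu}
\EE_\mu\sum_tp_tw_t<\infty,\qquad
\EE_\mu\sum_tw_t\one(p_t\ge z_k)\ge\frac k{16}\quad\text{for all }k\ge k_1.
\end{equation}
Fix $z>0$. Every $k\ge k_1$ with $z_k>z$ satisfies $k\le16\,\EE_\mu\sum_tw_t\one(p_t>z)$. The number of such $k$ obeys the same bound. Integrating over $z$ gives
\[
\sum_{k\ge k_1}z_k\le16\,\EE_\mu\sum_tp_tw_t<\infty.
\]

For (a), Lemma~\ref{lem:info} shows that the point mass at almost every path satisfies \eqref{eq:mu}. For (b), choose $K$ and $k_1$ so large that the event
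\[
\mathcal E=\Big\{\sum_tp_tw_t\le K,\ \text{ and }\sum_{t\le2^k}w_t\ge k/8\text{ for all }k\ge k_1\Big\}
\]
has $\PP_h[\mathcal E]\ge1/2$. Take $\mu=\PP_h[\,\cdot\mid\mathcal E]$. Then $\EE_\mu X_k\le k/16$, so \eqref{eq:mu} holds.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:rule}}]
Bayes' rule gives $\EE[Z_{t+1}\mid\mathscr H_t,m_t]=A_tZ_t$, where
\[
A_t=\sqrt{x_ty_t}+\sqrt{(1-x_t)(1-y_t)}\le1-\tfrac12(\sqrt{x_t}-\sqrt{y_t})^2\le1 .
\]
By relabeling, assume $s=h$. We may also assume $F(r)>0$. Then $x_t=F_\ell(r)$, $y_t=F_h(r)$, and
\[
\frac{y_t}{x_t+y_t}=\EE[q_1\mid q_1\le r]\le\EE[q_1\mid q_1\le\tfrac12]<\tfrac12 .
\]
Hence $y_t\le\beta x_t$ for a constant $\beta<1$, and $x_t\ge F(r)$. It follows that $1-A_t\ge\frac12(1-\sqrt\beta)^2F(r)$, which proves (a). Part (b) follows from $F_h(r)\le2rF(r)$ and $F_\ell(r)\le2F(r)$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:stage}}]
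We show by induction that $\EE Z_{2^k}\le4^{-k}$. The initial agents follow $(h,1/2)$, so
\[
\EE Z_{2^{k_0}}\le(1-\kappa G_h(1/2))^{2^{k_0}-1}\le4^{-k_0}
\]
for all large $k_0$.

Assume the bound for $k$. Then $e_k:=\PP[\hat\theta_k\ne\theta]\le4^{-k}/2$, and
\[
u:=\PP[\theta\ne s\mid\hat\theta_k=s]\le\frac{e_k}{1/2-e_k}\le2^{-k}\le r_k^s.
\]
So the offers of Section~\ref{sec:decisions} are available. As the pooling probability rises from $0$ to $1$, the conditional probability that ``$s$'' is wrong moves continuously from $u$ to $1/2$. Thus pooling is available too. On $\{\hat\theta_k=s\}$, all $s$-testers follow $(s,r_k^s)$. By Lemma~\ref{lem:rule}, the stage multiplies the conditional expectation of $Z$ by at most $(1-\kappa G_s(r_k^s))^{n_k^s}\le1/4$. This completes the induction.

An agent who is never offered a transfer does at least as well as by copying her message. So a non-tester errs with probability at most $e_k$, and a pooled $s$-tester with probability at most $e_k+r_k^s$. Any other $s$-tester does at least as well as $\hat\theta_k$, in expectation, on $\{\hat\theta_k\ne s\}$. On $\{\hat\theta_k=s\}$ she errs only if $\hat\theta_k$ is wrong or she dissents in state $s$. By Lemma~\ref{lem:rule}(b) and the uniform prior, she errs with probability at most $e_k+r_k^sG_s(r_k^s)$. Summing over the stage and using $n_k^s\le2\lambda/G_s(r_k^s)$ proves the lemma.
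\end{proof}

The next lemma contains the necessity parts of Theorems~\ref{thm:regular} and~\ref{thm:general}.

\begin{lemma}\label{lem:necessity}
Suppose learning is efficient. Fix $\eta\in(0,1)$ and a state $s$.
\begin{enumerate}[(a)]
\item $\PP_s$-almost surely, \eqref{eq:test} holds for $s$ with $b_T=1+N_T^\eta$ and $\eps=1/96$.
\item If $b\ge1$ is deterministic and nondecreasing, and $\EE N_T^\eta=O(b_T)$, then \eqref{eq:test} holds for $s$ and all small $\eps>0$.
\end{enumerate}
\end{lemma}

\begin{proof}[\textbf{Proof}]
Take $s=h$ and define
\[
p_t=\begin{cases}Q_h(w_t/2)&\text{if }\|\tau_t\|>1-\eta,\\ D_h(t^{-2})&\text{otherwise.}\end{cases}
\]
In the first case, $p_tw_t\le y_t$ by Lemma~\ref{lem:agent}(b). For the second, let $r_t=\max\{t^{-2},2(1-\nu_t)/\eta\}$. This sequence is $\PP_h$-almost surely summable by Lemma~\ref{lem:info}. Once $r_t\le1/2$, Lemma~\ref{lem:agent}(c) gives $p_tw_t\le D_h(t^{-2})F(r_t)\le r_t$. Hence $\sum_tp_tw_t<\infty$ $\PP_h$-almost surely.

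Let $z_k=\min\{D_h(4^{-k}),Q_h(3\eps k/b_{2^k})\}$. If $t\le2^k$ and $p_t<z_k$, monotonicity of $D_h$ and $Q_h$ forces $\|\tau_t\|>1-\eta$ and $w_t<6\eps k/b_{2^k}$. Therefore
\[
X_k\le6\eps k\,N^\eta_{2^k}/b_{2^k}.
\]
In case (a) this is at most $k/16$. In case (b) its $\PP_h$-expectation is at most $k/32$ for small $\eps$, because $\PP_h\le2\PP$. Lemma~\ref{lem:price} gives $\sum_kz_k<\infty$. Finally, the terms of \eqref{eq:test} with indices $2k$ and $2k+1$ are each at most $z_k$.
\end{proof}

For sufficiency we need a monotone envelope. If $d_j\ge0$ is summable, put $\bar d_k=2\sum_{j\ge k/2}d_j/j$. This sequence is nonincreasing, and
\begin{equation}\label{eq:envelope}
\sum_k\bar d_k=4\sum_jd_j<\infty,\qquad \bar d_k\ge\min_{k/2\le j\le k}d_j .
\end{equation}
The last inequality holds because $[k/2,k]$ contains at least $k/2$ integers.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:general}}]
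Necessity is Lemma~\ref{lem:necessity}(b), since $\EE N_T^{1/2}\le2B_T$.

Suppose \eqref{eq:test} holds. Let $d_j$ be the sum over $s$ of its $j$th terms, and let $\rho_k=2^{-k}+\bar d_k$. Then $\rho_k$ is decreasing and summable, and \eqref{eq:envelope} gives
\[
\rho_k\ge\min\{D_s(2^{-k}),Q_s(\eps k/(2b_{2^k}))\}\quad\text{for both }s.
\]
For large $k$ we have $\rho_k\le1/2$, and therefore, for each $s$,
\begin{equation}\label{eq:alternative}
D_s(2^{-k})\le\rho_k\qquad\text{or}\qquad G_s(\rho_k)\ge\frac{\eps k}{2b_{2^k}} .
\end{equation}

\emph{The policy.} If the first inequality holds, use pooling at a level $r_k^s$ that attains $D_s(2^{-k})$. Then $n_k^s\le2\lambda\rho_k/r_k^s\le2\lambda\rho_k2^k$. Otherwise use subsidies at the level $r_k^s=\rho_k$. Then $n_k^s\le4\lambda2^k/(\eps k)$, because $b_{2^k}\le2^k$. So \eqref{eq:feasible} holds if $k_0$ is large. The transfers are simple, since the two values of $\hat\theta_k$ induce different social beliefs. In both cases $c_k^s\le\rho_k$, and Lemma~\ref{lem:stage} shows that learning is efficient.

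\emph{Budget and expenditure.} Fix $T$ and $s$. Let $K$ be the last stage with $2^K\le T$ in which the $s$-testers are subsidized, if there is one. The number of subsidized $s$-testers up to $T$ is at most
\[
\sum_{k=k_0}^K\frac{2\lambda}{G_s(\rho_k)}\le\frac{2\lambda K}{G_s(\rho_K)}\le\frac{4\lambda}{\eps}\,b_T .
\]
Each offer is below one, so $B_T=O(b_T)$. By Lemma~\ref{lem:rule}(b), expenditure is at most $16\lambda\sum_{k\ge k_0}\rho_k$, which tends to zero as $k_0\to\infty$.

\emph{Full disclosure.} Suppose both tails are thin. For large $k$ the first inequality in \eqref{eq:alternative} fails for both $s$, so
\[
\xi_k:=\min_sG_s(\rho_k)\ge\frac{\eps k}{2b_{2^k}}.
\]
Disclose $\pi_t$ at every date. In each stage $k\ge k_0$, make offers only to the first $\lceil\lambda/\xi_k\rceil$ agents, who fit in the stage if $k_0$ is large. At such a date, let $s$ be a state favored by $\pi_t$ and let $u=\min\{\pi_t,1-\pi_t\}$. If $u<Q_s(\xi_k)$, induce $(s,Q_s(\xi_k))$ by a subsidy. Otherwise offer nothing.

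Either way the agent follows a rule $(s,r)$ with $G_s(r)\ge\xi_k$. Lemma~\ref{lem:rule} gives $\EE Z_t\le4^{k_0-k}$ throughout stage $k$. Since $Q_s(\xi_k)\le\rho_k$, an agent errs with conditional probability at most $Z_t/2$, plus $2\rho_k\xi_k$ if she is subsidized. Stage $k$ thus has at most $4^{k_0}2^{-k}+4\lambda\rho_k$ expected mistakes, and its expenditure is at most $8\lambda\rho_k$. So learning is efficient, and expenditure is small for large $k_0$. For $T$ in stage $K\ge k_0$, the number of eligible dates up to $T$ is at most
\begin{equation}\label{eq:count}
\sum_{k=k_0}^K\frac{2\lambda}{\xi_k}\le\frac{2\lambda K}{\xi_K}\le\frac{4\lambda}{\eps}\,b_T .
\end{equation}
This gives $B_T=O(b_T)$ again.
\end{proof}

We will use one more elementary fact. If $b\ge1$ is nondecreasing, then
\begin{equation}\label{eq:growth}
\sum_k(k/b_{2^k})^{1/\alpha}<\infty\quad\Longrightarrow\quad b_T/(\log T)^{\alpha+1}\to\infty .
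\end{equation}
Indeed, the sum over $K/2\le k\le K$ tends to zero and is at least $\frac K2\big(\frac{K}{2b_{2^K}}\big)^{1/\alpha}$.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:regular}}]
Here $\inf D_s>0$ and $Q_s(x)\asymp\min\{x,1\}^{1/\alpha}$. So for every $\eps>0$, condition \eqref{eq:test} is equivalent to $\sum_k(k/b_{2^k})^{1/\alpha}<\infty$. Part (i) follows from Lemma~\ref{lem:necessity}(a) and \eqref{eq:growth}, first for rational $\eta$ and then for all $\eta$ by monotonicity. For (ii), use the full disclosure construction above with $\eps=4\lambda$. The bound \eqref{eq:count} is then $b_T$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor}}]
(i) The $k$th term of \eqref{eq:test} is of order $1/(k(\log k)^{\gamma/\alpha})$.

(ii) The private log-likelihood ratio is $\mathcal N(\pm2/\sigma^2,4/\sigma^2)$, so $\log G_s(r)\sim-\frac{\sigma^2}{8}(\log r)^2$ as $r\to0$. The tails are thin, and $Q_s(\eps k/b_{2^k})=k^{-\sqrt{8\gamma}/\sigma+o(1)}$ for every $\eps>0$.

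(iii) We may assume every $B_T$ is finite. For the thin tail, $\inf D_s>0$ and $Q_s(x)\ge c\min\{x,1\}$. Lemma~\ref{lem:necessity}(b) with $b_T=1+B_T$ gives $\sum_kk/b_{2^k}<\infty$. Now apply \eqref{eq:growth} with exponent one.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:prize}}]
\emph{Necessity.} Let $g_t=\nu_t|\tau_t^h|+(1-\nu_t)|\tau_t^\ell|$, so that $\widetilde B_T=\sum_{t\le T}\EE g_t$. We claim that
\begin{equation}\label{eq:lenient}
w_t\le F\big(4(1-\nu_t+g_t)\big).
\end{equation}
This is trivial unless $\nu_t\ge1/2$ and $g_t\le1/4$. In that case $\nu_t(1+\tau_t^h)\ge1/4$ and $(1-\nu_t)(1-\tau_t^\ell)\le1-\nu_t+g_t$, so the claim follows from \eqref{eq:choice}.

If $\alpha=1$, then \eqref{eq:lenient}, Lemma~\ref{lem:agent}(a) and efficiency give $\EE_h\sum_{t\le T}w_t\le C\widetilde B_T+O(1)$. By Lemma~\ref{lem:info}, the left side is at least $c\log T$ for large $T$.

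If $\alpha>1$, set $p_t=1$ when $g_t\le1-\nu_t$ and $p_t=Q_h(w_t/2)$ otherwise. In the first case, \eqref{eq:lenient} gives $w_t\le C(1-\nu_t)$. In the second, $p_tw_t\le y_t$ and $w_t^{1/\alpha}\le Cg_t$. Hence $\sum_tp_tw_t<\infty$ $\PP_h$-almost surely. Let $\xi_k=(\eps k/b_{2^k})^{\alpha/(\alpha-1)}$ and $z_k=Q_h(\xi_k/2)\le1$. If $p_t<z_k$, then the second case applies and $w_t<\xi_k$. Thus
\[
\EE_hX_k\le C\xi_k^{1-1/\alpha}\widetilde B_{2^k}=C\eps k\,\widetilde B_{2^k}/b_{2^k}\le k/32
\]
for small $\eps$. Lemma~\ref{lem:price}(b) gives $\sum_kz_k<\infty$, which is the stated condition.

\emph{Sufficiency.} If $\alpha=1$, let $\rho_k=k^{-2}$. If $\alpha>1$, let $d_j=(j/b_{2^j})^{1/(\alpha-1)}$ and $\rho_k=k^{-2}+\bar d_k$. By \eqref{eq:envelope} we then have $k\rho_k^{1-\alpha}\le2b_{2^k}$. Run the staged policy with prizes at the levels $r_k^s=\rho_k$. Since $n_k^s\le C\rho_k^{-\alpha}\le Ck^{2\alpha}$, condition \eqref{eq:feasible} holds for large $k_0$. Learning is efficient by Lemma~\ref{lem:stage}. Each tester in stage $k$ adds at most $2\rho_k$ to $\widetilde B$. For $T$ in stage $K$ we obtain
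\[
\widetilde B_T\le C\sum_{k=k_0}^K\rho_k^{1-\alpha}\le CK\rho_K^{1-\alpha}=O(b_T).\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:discount}}]
The function $R$ is increasing and convex, because $dF_h/dF_\ell=q/(1-q)$ is increasing. It has $R(0)=0$ and $R(1)=1$, so $R(x)\le x$. The bounds
\[
F(r)\le F_\ell(r)\le2F(r),\qquad F(r)Q_h(F(r)/2)\le F_h(r)\le2rF(r)
\]
give $R(x)\asymp x^{1+1/\alpha}$. By convexity, for $x\le1/2$ and $\zeta\in[0,1]$,
\begin{equation}\label{eq:R}
R((1+\zeta)x)\le R(x)+\zeta R(2x)\le(1+C\zeta)R(x).
\end{equation}
The first agent gives $V\ge c$, and always $V\le e^L$. So we may assume that $L$ is large. In the regime of (ii), write $v=BR(L/B)$. Then $v\to\infty$ and $v=o(L)$.

\medskip
\emph{Lower bounds.} Fix an admissible intervention and $\eta\in(0,1/2]$. Let $T=\lfloor e^L/L\rfloor$ and $M=\sum_{t\le T}\PP[a_t\ne\theta]$. Since $\delta^T\ge1-1/L$, it suffices to bound $M$ from below, and we may assume $M\le L$.

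The sequence $\EE\min\{\pi_t,1-\pi_t\}$ is nonincreasing, so Lemma~\ref{lem:agent}(a) gives $\EE_h[1-\pi_{T+1}]\le CL/T$. Also $\EE_h[1/\pi_{T+1}]=2$. By Jensen's inequality,
\[
\EE_h\Lambda_{T+1}\ge\log\frac{T}{2CL}=(1-o(1))L .
\]
The conditional $\PP_h$-expectation of $\Lambda_{t+1}-\Lambda_t$ is
\[
\Delta_t=y_t\log\frac{y_t}{x_t}+(1-y_t)\log\frac{1-y_t}{1-x_t}.
\]
Simple transfers induce cutoffs, so $y_t=R(x_t)\le x_t$. If $x_t\le\eta$, then $\Delta_t\le-\log(1-x_t)\le x_t/(1-\eta)$. If $x_t>\eta$, then $y_t\ge R(\eta)>0$. Moreover, by the data processing inequality, $\Delta_t\le\int\log\frac q{1-q}\,dF_h$, which is finite by tail regularity. In all cases
\[
\Delta_t\le\frac{x_t}{1-\eta}+C_\eta y_t.
\]
If $\|\tau_t\|\le1-\eta$, Lemma~\ref{lem:agent}(c) gives $x_t\le C_\eta(1-\nu_t)$. Summing and using Lemma~\ref{lem:agent}(a), we get
\begin{equation}\label{eq:J}
\EE_h\sum_{t\le T}x_t\one(\|\tau_t\|>1-\eta)\ge(1-\eta-o(1))L-C_\eta M .
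\end{equation}

The same bound holds in state $\ell$ with $1-y_t$ in place of $x_t$. By symmetry, the mistake probability there is $R(1-y_t)$. Let $J$ be the average of the two left sides, and let $n=\EE N_T^\eta$ and $B'=B/(1-\eta)$. Then $J\le n\le B'$. If $J>0$, Jensen's inequality over states, messages and dates with large offers gives
\begin{equation}\label{eq:jensen}
M\ge nR(J/n)\ge B'R(J/B').
\end{equation}
The second step uses convexity and $R(0)=0$.

For (i), take $\eta=1/2$. By \eqref{eq:J}, either $M\ge cL$ or $J\ge L/4$. In the latter case \eqref{eq:jensen} gives $M\ge cL(L/B)^{1/\alpha}$. For (ii), take $\eta<1/6$ and suppose $M\le v=o(L)$. Then eventually $J\ge(1-2\eta)L$, so \eqref{eq:jensen} and \eqref{eq:R} give
\[
M\ge BR((1-3\eta)L/B)\ge(1-C\eta)v.
\]
As $\eta$ is arbitrary, $V\ge(1-o(1))v$.

\medskip
\emph{Upper bound in (i).} Run a staged policy through stage $\lceil L\rceil$, and then use full disclosure without transfers. Each later agent errs with probability at most $e^{-L}$, so these agents add at most one to the discounted loss.

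Let $r=C_1(L/B)^{1/\alpha}\in(0,\infty]$ for a large constant $C_1$. If $r>1/2$, use pooling at level $1/2$. This needs no budget and gives $O(L)$ mistakes. If $r\le1/2$, use subsidies at the levels $\max\{r,k^{-2}\}$. The budget is at most $CLr^{-\alpha}\le B$, and Lemma~\ref{lem:stage} gives $O(1+Lr)$ mistakes. In both cases $n_k^s\le Ck^{2\alpha}$, so $k_0$ can be chosen depending only on $F$.

\medskip
\emph{Upper bound in (ii).} Fix $\eta<1/6$. The policy has three phases.

First, run the staged policy with subsidies at the levels $k^{-2}$ until the start of stage $\lceil(\alpha+2)\log L\rceil$. This causes $O(1)$ mistakes and uses a budget of $O((\log L)^{2\alpha+1})=o(B)$. It yields an estimate $\hat\theta$ that is wrong with probability at most $L^{-\alpha-2}$.

Second, let $n=\lfloor(1-\eta)B\rfloor$ and $x=(1+2\eta)L/n$, and choose $r$ with $F_\ell(r)=x$. Eventually $c/L\le r\le1/2$. So the planner can tell the next $n$ agents $\hat\theta$ and subsidize them to follow $(\hat\theta,r)$. The total budget is eventually below $B$. By \eqref{eq:R}, the expected number of mistakes in this phase is at most
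\[
nL^{-\alpha-2}+nR(x)\le o(1)+(1+C\eta)v.
\]
Let $Y$ count the dissenters. Accept $\hat\theta$ if $Y\le\gamma L$, where $\gamma=\eta/\log(2/\eta)$, and reject it otherwise. If $\hat\theta$ is wrong, $Y$ is binomial with parameters $(n,x)$. Markov's inequality for $(\eta/2)^Y$ then bounds the acceptance probability by
\[
\exp\big(\eta L-(1-\eta/2)(1+2\eta)L\big)\le e^{-L}.
\]
If $\hat\theta$ is right, $Y$ is binomial with mean $nR(x)=O(v)=o(L)$. By Chebyshev's inequality, the overall rejection probability is at most $C_\eta v/L^2+L^{-\alpha-2}$.

Third, tell the next $\lceil C_2L\rceil$ agents whether $\hat\theta$ was accepted, and reveal its value only if it was. Make no further offers. The first two phases treat the states symmetrically, up to the order of dates within stages, so rejection is equally likely in both states. After rejection these agents therefore hold the social belief $1/2$ and follow their own signals. For a large constant $C_2$, Hoeffding's inequality shows that their majority fails to identify the state with probability at most $e^{-L}$. Their expected mistakes on the rejection event total $O(v/L)+o(1)=o(v)$.

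Afterwards use full disclosure. Apart from the mistakes already counted, every agent after the second phase errs with probability at most $2e^{-L}$. This adds at most $2$ to the discounted loss. The total is at most $(1+C\eta+o(1))v$, and $\eta$ was arbitrary.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABMPT} I.~Arieli, Y.~Babichenko, S.~M\"uller, F.~Pourbabaee and O.~Tamuz, The hazards and benefits of condescension in social learning, \emph{Theoretical Economics} (2025); arXiv:2301.11237.

\bibitem{Banerjee} A.~Banerjee, A simple model of herd behavior, \emph{Quarterly Journal of Economics} 107 (1992).

\bibitem{BHW} S.~Bikhchandani, D.~Hirshleifer and I.~Welch, A theory of fads, fashion, custom, and cultural change as informational cascades, \emph{Journal of Political Economy} 100 (1992).

\bibitem{BDRT} A.~Blum, E.~Diana, K.~Ravichandran and A.~Tolbert, Pessimism traps and algorithmic interventions, arXiv:2406.04462 (2024).

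\bibitem{BHJ} F.~Brandl, W.~Huang and A.~Jain, On the inefficiency of social learning, arXiv:2602.08812 (2026).

\bibitem{CH} Y.-K.~Che and J.~H\"orner, Recommender systems as mechanisms for social learning, \emph{Quarterly Journal of Economics} 133 (2018).

\bibitem{Chernoff} H.~Chernoff, Sequential design of experiments, \emph{Annals of Mathematical Statistics} 30 (1959).

\bibitem{HMT} W.~Hann-Caruthers, V.~Martynov and O.~Tamuz, The speed of sequential asymptotic learning, \emph{Journal of Economic Theory} 173 (2018).

\bibitem{KMP} I.~Kremer, Y.~Mansour and M.~Perry, Implementing the ``wisdom of the crowd'', \emph{Journal of Political Economy} 122 (2014).

\bibitem{PRSS} Y.~Peres, M.~R\'acz, A.~Sly and I.~Stuhl, How fragile are information cascades?, \emph{Annals of Applied Probability} 30 (2020); arXiv:1711.04024.

\bibitem{RV} D.~Rosenberg and N.~Vieille, On the efficiency of social learning, \emph{Econometrica} 87 (2019).

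\bibitem{Sgroi} D.~Sgroi, Optimizing information in the herd: guinea pigs, profits, and welfare, \emph{Games and Economic Behavior} 39 (2002).

\bibitem{SS} L.~Smith and P.~S\o rensen, Pathological outcomes of observational learning, \emph{Econometrica} 68 (2000).

\bibitem{SST} L.~Smith, P.~S\o rensen and J.~Tian, Informational herding, optimal experimentation, and contrarianism, \emph{Review of Economic Studies} 88 (2021).

\bibitem{WPB} S.~Wu, P.~Poojary and R.~Berry, Observational learning with a budget, arXiv:2504.19396 (2025).

\end{thebibliography}

\end{document}
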